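# Discovering Temporal Causal Relations from Subsampled Data with Arbitrarily Dependent Noise Components

Claude

*Autonomous unpublished manuscript*

## Abstract

The transition matrix of a vector autoregression can be recovered from subsampled data if the subsampling factor is known and the noise is built from independent non-Gaussian components. We ask whether this independence is needed at all, and allow the noise vector an arbitrary joint law. No fixed number of moments then identifies the model. We prove, however, that for every non-Gaussian noise law with tails lighter than Poisson, and for almost every transition matrix, the subsampled series determines both the subsampling factor and the matrix, the latter up to one sign. Every other model that fits the data is, up to that sign, a subsample of the true one. The result extends to sparse causal graphs. The tail condition is sharp: at Poisson tails, identifiability can fail on an open set of matrices. Finally, we give an estimator that uses no noise model, selects the subsampling factor consistently, and estimates the transition matrix at the parametric rate.

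## 1. Introduction

Time series are often recorded more slowly than their components interact. If a vector autoregression (VAR) with transition matrix $A$ is observed once every $k$ steps, regression returns $A^k$, whose zero pattern may differ from that of $A$. Second moments often cannot tell which root of $A^k$ generated the data (Palm & Nijman, 1984).

Gong et al. (2015) showed that non-Gaussianity can select the root. They assume that $k$ is known and that the noise terms of the different series are independent, with distinct distributions. The regression residual then follows an overcomplete independent component analysis (ICA) model whose mixing matrix displays $A$. Tank et al. (2019) extended this to noise that is an invertible linear mixture of independent non-Gaussian shocks, again with $k$ known. Gong et al. (2017) studied temporally aggregated data.

These arguments rest on independent shocks. Shared volatility, or a hidden common shock acting nonlinearly, destroys that structure. In this paper we ask: **if nothing is assumed about the dependence between the noise terms, do subsampled data still determine the causal frequency and the causal relations?** For light-tailed noise the answer is generically yes, and we find how light the tails must be. The reason is unrelated to ICA. A wrong root of $A^k$ would force the moment generating function of its noise to have a pole.

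Several other lines of work are related. Danks & Plis (2014) and Hyttinen et al. (2016) search for the graphs compatible with a subsampled graph, and do not estimate causal strengths. Mlikota (2026) studies identification of the latent frequency of scalar higher-order autoregressions from autocovariances, which do not suffice in our model. Mesters & Zwiernik (2022) and Ribot et al. (2025) weaken independence in ICA, but retain restrictions such as vanishing cross-cumulants or mean independence.

We borrow three ideas. Hansen & Sargent (1983) discard aliases whose implied noise covariance is not positive semidefinite, and we apply this positivity principle to the whole noise law. The matrices that survive it lie in the decomposability semigroup of Urbanik (1972); see also Bunge (1997). Complex zeros are a classical tool for studying the factors of a distribution (Linnik & Ostrovskii, 1977).

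Section 2 sets up the model. Section 3 shows that moments of bounded order fail, gives the identifiability results, and shows that the tail condition is sharp. Section 4 presents the estimator, Section 5 works out two examples, and Section 6 concludes. The longer proofs are in the Supplementary Material.

## 2. The VAR Model with Dependent Noise Components

Let $x_t\in\mathbb R^n$ be the stationary solution of

$$x_t=Ax_{t-1}+e_t, \tag{1}$$

where $A$ is stable, meaning that its spectral radius is less than one. The vectors $e_t$ are i.i.d. over time, with a law $\mu$ that has mean zero and nonsingular covariance. We write $e=(e_1,\dots,e_n)^\top$ for a draw from $\mu$. Its components may depend on each other in any way. The model thus allows arbitrary memoryless confounding of the noise. It also allows linear instantaneous effects, in which case $A$ holds the total effects at lag one.

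Write $C\mu$ for the image of $\mu$ under a matrix $C$, write $\varphi_\mu$ for its characteristic function, and put

$$\mu_d=\mu*A\mu*\cdots*A^{d-1}\mu .$$

The subsampled series $\tilde x_t=x_{tk}$ is a VAR with transition matrix $M=A^k$ and noise law $\rho=\mu_k$. Its distribution determines, and is determined by, $(M,\rho)$. We denote its marginal law by $\pi$.

A *representation* of $\tilde x_t$ is a triple $(B,\nu,m)$, consisting of a real matrix, a probability law and a positive integer, such that

$$B^m=M,\qquad \nu*B\nu*\cdots*B^{m-1}\nu=\rho. \tag{2}$$

We never place any restriction on the competing noise law $\nu$.

## 3. Identifiability of the Causal Frequency and the Causal Relations

### 3.1. Effect of Contemporaneous Dependence

Whenever $m$ divides $k$, the triple $(A^{k/m},\mu_{k/m},m)$ is a representation. It describes the true process on a slower clock, and we call it a *coarsening*. The strongest possible conclusion is therefore that all representations are coarsenings. In that case the true model is the unique representation with the largest $m$.

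Representations can be recognized from the marginal law.

**Proposition 1.** *Let $B^m=M$. If $(B,\nu,m)$ is a representation, then*

$$\pi=B\pi*\nu. \tag{3}$$

*The converse holds if $\varphi_{M\pi}$ is non-zero on a dense set.*

*Proof.* Put $\pi_j=\rho*M\rho*\cdots*M^{j-1}\rho$, so that $\pi_j\to\pi$. By (2), $\nu*B\pi_j=\pi_j*M^j\nu$. Since $M^j\nu\to\delta_0$, we obtain (3). Conversely, iterating (3) gives $\pi=M\pi*(\nu*\cdots*B^{m-1}\nu)$. Compare this with $\pi=M\pi*\rho$ and cancel $\varphi_{M\pi}$. □

Equation (3) can be solved formally for the cumulants of $\nu$, whichever root $B$ is chosen. The only issue is whether these cumulants belong to a probability law. The next result shows that no fixed order can settle this. Related moment constructions for scalar autoregressions appear in Anděl (1989).

**Theorem 1.** *Let $\mu$ have a density and finite moments of order $J$, and let $A_0,B_0$ be real matrices with $B_0^m=A_0^k$. For all small $s>0$, with $A=sA_0$ and $B=s^{k/m}B_0$, there is a law $\nu$ such that the subsampled series generated by $(A,\mu,k)$ and $(B,\nu,m)$ have the same joint moments up to order $J$.*

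*Proof.* Let $\kappa_j$ be the $j$th cumulant tensor of $\mu$, and put

$$\kappa_j'=(I-B^{\otimes j})(I-A^{\otimes j})^{-1}\kappa_j .$$

If $\nu$ has cumulants $\kappa'_j$ for $j\le J$, then both residual laws have cumulants $(I-M^{\otimes j})(I-A^{\otimes j})^{-1}\kappa_j$, and the claim follows.

To construct $\nu$, fix a ball $U$ with $\mu(U)>0$. On polynomials $p$ of degree at most $J$, the linear map $p\mapsto(\int_U x^\alpha p\,d\mu)_{|\alpha|\le J}$ is invertible, because $\mu$ has a density. Choose $p$ so that $\nu=(1+p1_U)\mu$ has mass one and the required moments. As $s\to0$ we have $\kappa'_j\to\kappa_j$, so $p\to0$ and $\nu$ is non-negative. □

### 3.2. Identifiability for Light-Tailed Noise

We use the following assumptions.

**A1.** $A$ is stable, and $A^k$ has $n$ distinct non-zero eigenvalues.

**A2.** The law $\mu$ is not jointly Gaussian, and for every $c>0$,

$$\mathbb E\exp\{c\|e\|\log(1+\|e\|)\}<\infty. \tag{4}$$

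A Poisson variable satisfies (4) for small $c$ but not for large $c$. Bounded laws, sub-Gaussian laws and finite Gaussian mixtures satisfy it for every $c$. One non-Gaussian direction is enough for A2.

Define

$$f(z)=\mathbb E\exp(z^\top e)\quad(z\in\mathbb C^n),\qquad Z=\{z:f(z)=0\}.$$

The following extension of Marcinkiewicz's theorem is due to Ostrovskii (1962). Eremenko & Fryntov (2021) give a short proof.

**Lemma 1.** *If the moment generating function $h$ of a real random variable is entire, has no zeros, and satisfies $\log^+\log^+\max_{|w|=r}|h(w)|=o(r)$, then the variable is Gaussian or constant.*

**Proposition 2.** *Under A2, $f$ is entire. If $u\in\mathbb R^n\setminus\{0\}$ and $u^\top e$ is non-Gaussian, then the line $\mathbb Cu$ meets $Z$. In particular, $Z\ne\emptyset$.*

*Proof.* For $r,y\ge0$ we have $ry\le cy\log(1+y)+r\exp(r/c)$, as is seen by comparing $y$ with $\exp(r/c)$. Hence $|f(z)|\le K_c\exp\{r\exp(r/c)\}$ for $\|z\|\le r$. As $c$ is arbitrary, $w\mapsto f(wu)$ satisfies the growth condition of Lemma 1. Some $u^\top e$ is non-Gaussian because $\mu$ is. □

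Let $\operatorname{Sym}(\mu)$ be the group of real invertible matrices $S$ for which $f(S^\top z)/f(z)$ extends to an entire function without zeros. It contains every linear symmetry of $\mu$, and its elements satisfy $S^\top Z=Z$.

Our first identifiability result fixes the noise law and the shape of the transition matrix. It excludes only isolated values of a scalar gain.

**Theorem 2.** *Assume A2. Let $A_0$ be a real matrix such that $A_0^k$ has $n$ distinct non-zero eigenvalues, and let $1/s_*$ be the spectral radius of $A_0$. There is a set $\mathcal E$ with no accumulation point in $(0,s_*)$ such that the following hold for $A=sA_0$ whenever $s\in(0,s_*)\setminus\mathcal E$.*

*(i) In every representation $(B,\nu,m)$, the integer $m$ divides $k$, and*

$$B=A^{k/m}S,\qquad S\in\operatorname{Sym}(\mu),\quad SA=AS,\quad S^m=I.$$

*If $S=I$, then $\nu=\mu_{k/m}$.*

*(ii) If $\mu$ is sub-Gaussian, then $Se$ and $e$ have the same cumulants of every order at least three.*

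*(iii) If $\mu$ has bounded support, the representations are exactly the triples $(A^{k/m}S,\mu_{k/m},m)$ with $m\mid k$, $S\mu=\mu$, $SA=AS$ and $S^m=I$.*

Thus $k$ is identifiable, and any remaining ambiguity comes from a symmetry shared by the dynamics and the noise. We next remove these symmetries. Sparse matrices form a null set, so we work within a given graph.

Let $G$ be a directed graph on $\{1,\dots,n\}$ containing all self-loops. Let $\mathbb R^G$ be the space of matrices with $a_{ij}=0$ unless $j\to i$ is an edge. Competing representations need not respect $G$, so the graph need not be known.

**Theorem 3.** *Assume A2 and at least one of the following:*

*(a) $G$ is weakly connected and every $e_j$ is non-Gaussian;*

*(b) some $e_j$ is non-Gaussian and every node can be reached from $j$;*

*(c) $G$ is strongly connected.*

*Then the following hold for Lebesgue-almost every stable $A\in\mathbb R^G$ and every $k\ge1$.*

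*(i) Every representation $(B,\nu,m)$ has $m\mid k$ and $B=\pm A^{k/m}$.*

*(ii) If $k$ is odd, or if $\mu$ is sub-Gaussian and not symmetric about the origin, then every representation is a coarsening. Hence $A$, $\mu$ and $k$ are all identifiable.*

The sign in (i) is unavoidable when $\mu$ is symmetric and $k$ is even. It does not affect the graph, and requiring positive self influences fixes it.

Case (a) gives, for almost every $A$, the conclusion of Theorem 2(iii) of Gong et al. (2015). It needs neither independent noise terms, nor distinct noise distributions, nor knowledge of $k$. Case (c) includes unrestricted $A$ and the scalar case $n=1$.

Theorems 2 and 3 are proved in Sections S2 and S3.

### 3.3. Relation to Models with Heavier Tails

The ICA results allow some heavy-tailed laws that A2 excludes. We now show that this loss cannot be avoided. For an invertible matrix $C$ put $\theta(C)=\|C\|^{n+1}/|\det C|$, using the operator norm. Write $|C|_1$ for the sum of the absolute values of the entries of $C$.

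**Theorem 4.**

*(i) For each fixed $c>0$ there is a law $\mu$ with non-Gaussian components that satisfies (4) and has the following property. Whenever $A,B$ are invertible, $B^m=A^k$ and $\theta(A)+\theta(B)\le1$, there is a representation $(B,\nu,m)$.*

*(ii) Let the components of $e$ be independent, each with density $\frac12\operatorname{sech}(\pi x/2)$. Whenever $A$ is stable, $B^m=A^k$ and $\sum_{l\ge0}|BA^l|_1<1$, there is a representation $(B,\nu,m)$.*

The proof is in Section S4. Fix any $G$, $k$ and $m$. Both inequalities hold when $A\in\mathbb R^G$ is near a sufficiently small multiple of a positive diagonal matrix and $B$ is the principal power $A^{k/m}$. Taking $m>k$, we see that identifiability fails on an open set. So "every $c$" in A2 cannot be replaced by any single $c$. Part (ii) shows that at exponential tails even a model with independent noise can be imitated exactly by a model with a different frequency and transition matrix.

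## 4. Estimating the Causal Relations without a Noise Model

### 4.1. Testing a Root by Deconvolution

Given $T$ observations, let $\hat M$ be the least squares estimate of $M$ and let $\hat\varphi$ be the empirical characteristic function of the $\tilde x_t$. Proposition 1 suggests the criterion

$$\Delta(B)=\inf_\nu\big\|\hat\varphi-\hat\varphi(B^\top\cdot)\,\varphi_\nu\big\|_w,\qquad \|\psi\|_w^2=\int\frac{|\psi(u)|^2}{(1+\|u\|)^{n+3}}\,du .$$

For each $B$ this is a convex problem over probability laws $\nu$.

### 4.2. Selecting the Subsampling Factor

For each $m\le T$, list the real $m$th roots $B$ of $\hat M$. There are at most $m^n$ when $\hat M$ has distinct eigenvalues. Accept $(B,m)$ if

$$m\,\Delta(B)\le T^{-1/4}.$$

Let $(\hat A,\hat k)$ be an accepted pair with the largest $m$. The factor $m$ is needed because high-order roots can approach $I$, and $\Delta(I)=0$.

**Theorem 5.** *Under A1 and A2 there are finitely many representations. With probability tending to one, the accepted pairs correspond one-to-one to them, with the same $m$ and with error $O_P(T^{-1/2})$ in $B$. In particular, when the conclusion of Theorem 3(i) holds,*

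$$P(\hat k=k)\to1,\qquad \min_\pm\|\hat A\mp A\|=O_P(T^{-1/2}).$$

*When every representation is a coarsening, the sign is also recovered.*

The proof is in Section S5. No prior bound on $k$ is used. The guarantee is asymptotic for each fixed model, and we make no claim about finite-sample accuracy or running time.

## 5. Examples

### 5.1. Shared Volatility

Let $\mu=q\,\mathcal N(0,\Sigma_1)+(1-q)\,\mathcal N(0,\Sigma_2)$, where $0<q<1$, $q\ne\frac12$, and $\Gamma=\Sigma_1-\Sigma_2$ is nonsingular. Here the genericity condition can be made explicit. Assume A1. The set $Z$ is the union of the quadrics

$$\tfrac12z^\top\Gamma z=c_j,\qquad c_j=\log\tfrac{1-q}{q}+(2j+1)\pi\mathrm i,\quad j\in\mathbb Z .$$

Let $(B,\nu,m)$ be a representation. By equation (S2) below, each $z\in Z$ has $(B^{-1}A^l)^\top z\in Z$ for some $l\ge0$. By Baire's theorem, one matrix $C=B^{-1}A^l$ and one index $j$ serve a relatively open piece of the quadric with index $0$. The complex cone over this piece is open, so $C\Gamma C^\top=(c_j/c_0)\Gamma$.

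The ratio $c_j/c_0$ must be real, and the two numbers have the same non-zero real part. Hence the ratio is one. Taking determinants gives $|\det A|^{l-k/m}=1$, so $m\mid k$. Thus $k$ is identifiable at every gain.

Suppose also that $v_i^\top\Gamma v_j\ne0$ for all $i,j$, where the $v_i$ are the eigenvectors of $A^\top$. By A1, $C$ commutes with $A$, so $C^\top v_i=\omega_iv_i$. Then $\omega_i\omega_j=1$ for all $i,j$, which gives $B=\pm A^{k/m}$.

For instance, take the matrix $\begin{bmatrix}0.65&-0.16\\0.15&0.65\end{bmatrix}$ and the super-Gaussian mixture from the simulations of Gong et al. (2015), with $k=2$ or $3$, but let both series share the mixture label. The noise is then rotation invariant and non-Gaussian, so no invertible linear map makes its components independent. We have $\Gamma\propto I$ and $v_\pm=(\sqrt{0.15},\pm\mathrm i\sqrt{0.16})^\top$. The products $v_i^\top v_j$ equal $-0.01$ or $0.31$, so $k$ and $\pm A$ are identifiable.

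### 5.2. An Exceptional Gain

The set $\mathcal E$ in Theorem 2 can be non-empty. Let $n=1$, and let the $\xi_j$ be independent uniform signs. Consider the two models

$$A=\tfrac14,\quad k=3,\quad e=\xi_1+\tfrac18\xi_2,$$

$$B=\tfrac18,\quad m=2,\quad e'=\xi_1+\tfrac14\xi_2+\tfrac1{16}\xi_3 .$$

Both give $M=1/64$ and a residual distributed as $\sum_{j\in\{0,2,3,4,5,7\}}2^{-j}\xi_j$.

They are not coarsenings of a common model. Such a model would yield a representation with six steps and coefficient $\pm\frac12$. By (3), its noise would have moment generating function $\cosh(z)\cosh(z/4)/\cosh(z/2)$, which has a pole at $\mathrm i\pi$.

## 6. Conclusion

For noise with tails lighter than Poisson, independence across series is generically unnecessary for recovering temporal causal relations from subsampled data. Non-Gaussianity creates complex zeros of the moment generating function, and these zeros determine the subsampling factor and the transition matrix. At Poisson tails the zeros can disappear, and identifiability can fail with them. Theorem 1 suggests that estimation becomes hard when the dynamics are weak. The sample size needed in that regime remains to be determined.

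---

# Supplementary Material

## S1. A Compactness Lemma

We use three standard facts.

- **F1.** A weak limit of row sums of a row-wise independent, uniformly infinitesimal triangular array is infinitely divisible (Sato, 1999, Theorem 9.3).
- **F2.** If an infinitely divisible law has all exponential moments, its moment generating function has no zeros in $\mathbb C^n$ (Sato, 1999, Theorem 25.17).
- **F3.** If $\{\alpha_j*\beta_j\}$ is tight, then suitable translates of the $\alpha_j$ are tight (Parthasarathy, 1967, Theorem III.2.2).

Under A1 there is a constant $K$ such that, for every $m$ and every $B$ with $B^m$ in a fixed small neighborhood of $M$,

$$\|B^l\|\le K\qquad(|l|\le m). \tag{S1}$$

Indeed, $B$ commutes with $B^m$, which has distinct eigenvalues, so the two share an eigenbasis. Near $M$ this basis can be chosen with bounded condition number, and the eigenvalues of $B^m$ stay away from $0$ and $\infty$.

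**Lemma 2.** *Assume A1 and A2. Suppose that $B_j^{m_j}\to M$ and that*

$$\rho_j:=\nu_j*B_j\nu_j*\cdots*B_j^{m_j-1}\nu_j\to\rho$$

*weakly. Then, along a subsequence, $m_j$ is constant and $(B_j,\nu_j,m_j)$ converges to a representation.*

*Proof.* Suppose first that $m_j\to\infty$ along a subsequence. Let $\sigma_j$ be the symmetrization of $\nu_j$, so that $\varphi_{\sigma_j}=|\varphi_{\nu_j}|^2$. Choose a ball $U$ about the origin on which $-\log|\varphi_{\rho_j}|^2\le1$ for all large $j$. Since $1-y\le-\log y$,

$$\sum_{l<m_j}\big\{1-\varphi_{\sigma_j}((B_j^l)^\top u)\big\}\le1\qquad(u\in U).$$

Integrate over $U$ and change variables. By (S1),

$$\int_{U/K}(1-\varphi_{\sigma_j}(u))\,du\le K^n\operatorname{vol}(U)/m_j\to0 .$$

The left side equals $\int\chi\,d\sigma_j$, where $\chi(x)=\int_{U/K}(1-\cos u^\top x)\,du$. The function $\chi$ is continuous, is positive for $x\neq0$, and has a positive limit at infinity. Hence $\sigma_j\to\delta_0$.

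By (S1), the array $\{B_j^l\sigma_j:l<m_j\}$ is uniformly infinitesimal. By F1, the symmetrization of $\rho$ is infinitely divisible. Its moment generating function is

$$\prod_{l<k}f((A^l)^\top z)\,f(-(A^l)^\top z),$$

which is entire and vanishes on $Z\neq\emptyset$. This contradicts F2.

We may therefore assume that $m_j=m$ and, by (S1), that $B_j\to B$. By F3, $\nu_j=\nu_j'*\delta_{c_j}$ with $\{\nu'_j\}$ tight. Tightness of $\{\rho_j\}$ forces $(\sum_{l<m}B_j^l)c_j$ to be bounded. The matrix $\sum_{l<m}B^l$ is invertible, since its product with $I-B$ is $I-M$. So $c_j$ is bounded and $\{\nu_j\}$ is tight. Any subsequential limit satisfies (2). □

## S2. Proof of Theorem 2 in Section 3.2

The product

$$\Phi(z)=\prod_{l\ge0}f((A^l)^\top z)$$

converges locally uniformly, because $f(0)=1$ and $A^l\to0$ geometrically. It vanishes only where a factor does. Boundedness of the partial products at each real point gives uniform integrability, so $\Phi$ is the moment generating function of $\pi$.

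Let $(B,\nu,m)$ be a representation. By (3) and Tonelli's theorem, $\nu$ has an entire moment generating function $g$, and $\Phi(z)=\Phi(B^\top z)g(z)$. In particular, $B$ determines $\nu$, which proves the last sentence of (i). Replacing $z$ by $B^{-\top}z$ gives

$$\prod_{l\ge0}f\big((B^{-1}A^l)^\top z\big)=f(z)\,\Phi(A^\top z)\,g(B^{-\top}z). \tag{S2}$$

**Statement (i).** Let $\mathcal E$ be the set of $s$ at which (i) fails. Fix a compact interval $[a,b]\subset(0,s_*)$. We show that it contains finitely many points of $\mathcal E$.

The integers $m$ that occur in representations with $s\in[a,b]$ are bounded. Otherwise there would be $s_j\to s$ with $m_j\to\infty$, contrary to Lemma 2 applied at $s$. Moreover, $B=s^{k/m}B_0$, where $B_0$ is one of at most $m^n$ real $m$th roots of $A_0^k$. Each such root commutes with $A_0$, since both are diagonal in the eigenbasis of $A_0^k$. It therefore suffices to treat one pair $(B_0,m)$.

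Put $C_l=B_0^{-1}A_0^l$, so that $B^{-1}A^l=s^{\,l-k/m}C_l$. Define

$$P_s(z)=\prod_{l\ge0,\ l\ne k/m}f(s^{\,l-k/m}C_l^\top z),\qquad
h(z)=\begin{cases}1/f(z),&m\nmid k,\\ f(C_{k/m}^\top z)/f(z),&m\mid k.\end{cases}$$

The meromorphic function $h$ does not depend on $s$. By (S2), $hP_s$ is entire whenever $(B_0,m)$ yields a representation at $s$.

Suppose that $h$ is not entire, and fix a point $z_0$ near which it has no holomorphic extension. A representation then requires $P_s(z_0)=0$, so that

$$f(s^{\,l-k/m}C_l^\top z_0)=0\quad\text{for some }l\ne k/m .$$

As $l\to\infty$, the argument tends to zero uniformly for $s\in[a,b]$. Only finitely many $l$ are therefore possible. For each of them, $w\mapsto f(wC_l^\top z_0)$ is entire and equals one at $w=0$, so it has finitely many zeros in any compact set. The map $s\mapsto s^{\,l-k/m}$ is injective. Hence $(B_0,m)$ yields a representation for only finitely many $s\in[a,b]$.

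Suppose instead that $h$ is entire. Since $Z\ne\emptyset$, we have $m\mid k$. The matrix $C=C_{k/m}$ satisfies $C^m=I$, so

$$\prod_{j<m}h((C^j)^\top z)=1 .$$

Thus $h$ has no zeros and $C\in\operatorname{Sym}(\mu)$. The matrix $S=C^{-1}$ has all the properties in (i), so this pair contributes nothing to $\mathcal E$.

**Statement (ii).** For real $u$, the functions $w\mapsto f(wS^\top u)$ and $w\mapsto f(wu)$ have order at most two. They have the same zeros, with multiplicities. By Hadamard's factorization theorem, their ratio is the exponential of a polynomial of degree at most two. So the cumulants of $u^\top Se$ and $u^\top e$ agree from order three onward, for every $u$.

**Statement (iii).** The two functions now have order at most one. Both variables have mean zero, so the ratio is one and $S\mu=\mu$. Conversely, let $k=dm$, $S\mu=\mu$, $SA=AS$ and $S^m=I$. Then $(A^dS)^m=M$ and $(A^dS)^j\mu_d=A^{dj}\mu_d$ for all $j$, which gives (2). □

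## S3. Proof of Theorem 3 in Section 3.2

A countable union of null sets is null, so we fix $k$. Since $G$ has all self-loops, A1 holds for almost every stable $A\in\mathbb R^G$.

**Step 1: reduction to symmetries that persist as $A$ varies.** Let $\mathcal U$ be the set of complex matrices supported on $G$ that have distinct eigenvalues. It is the complement of a proper algebraic subset of a complex vector space, so it is connected. Put

$$\mathcal W=\{(A,S):A\in\mathcal U,\ S\in\mathbb C^{n\times n},\ SA=AS,\ S^k=I\}.$$

Each such $S$ is a combination of the spectral projections of $A$, with $k$th roots of unity as coefficients. Hence $\mathcal W\to\mathcal U$ is a holomorphic covering with $k^n$ sheets, and each connected component maps onto $\mathcal U$.

Call a component *persistent* if $S^\top Z\subset Z$ at all its points. On any other component, there is a $z\in Z$ for which the holomorphic function $(A,S)\mapsto f(S^\top z)$ is not identically zero. On each local sheet of that component, it vanishes only over a null set of real $A$. So there is a Borel null set $N\subset\mathbb R^G$ such that, for $A\notin N$, every $(A,S)\in\mathcal W$ with $S^\top Z\subset Z$ lies in a persistent component.

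**Step 2: persistent symmetries are scalar.** Let $b_j$ be the $j$th coordinate vector. Call node $j$ *active* if $Z$ is not invariant under translation by $\mathbb Cb_j$. Since $0\notin Z$, Proposition 2 shows that $j$ is active whenever $e_j$ is non-Gaussian. At least one node is active in any case, since otherwise $Z=\mathbb C^n$.

Fix a persistent component and a matrix $D=\operatorname{diag}(d_1,\dots,d_n)\in\mathcal U$. The component contains a point $(D,\Omega)$ with $\Omega=\operatorname{diag}(\omega_1,\dots,\omega_n)$. We claim that $\omega_i=\omega_j$ whenever $j$ is active and $i$ can be reached from $j$.

If not, take a shortest path $j=j_0\to\cdots\to j_r=i$ to a node with $\omega_i\ne\omega_j$. Then $\omega_{j_q}=\omega_j$ for $q<r$. Let $p$ be a polynomial with $p(d_h)=\omega_h$ for all $h$, and put

$$A(a)=D+\sum_{q<r}a_q\,b_{j_{q+1}}b_{j_q}^\top,\qquad a\in\mathbb C^r .$$

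These matrices are triangular after reordering the nodes, so they have the spectrum of $D$. By continuity in $a$, all the points $(A(a),p(A(a)))$ lie in our component.

The only possibly non-zero off-diagonal entries of $p(A(a))$ are

$$p(A(a))_{j_vj_u}=a_u\cdots a_{v-1}\;p[d_{j_u},\dots,d_{j_v}],\qquad u<v,$$

where the brackets denote a divided difference. This is checked on monomials by summing over walks. The divided difference is zero for $v<r$. For $v=r$ it equals

$$(\omega_i-\omega_j)\Big/\prod_{q=u}^{r-1}(d_i-d_{j_q})\ne0 .$$

Set $a_1=\dots=a_{r-1}=\varepsilon$, take $a_0$ to be a constant multiple of $\varepsilon^{1-r}$, and let $\varepsilon\to0$. In this way $p(A(a))$ tends to $\Omega+\tau b_ib_j^\top$ for any prescribed $\tau\in\mathbb C$. Since $Z$ is closed,

$$\Omega z+\tau z_ib_j\in Z\qquad(z\in Z,\ \tau\in\mathbb C).$$

Also $\Omega Z=Z$, because $\Omega Z\subset Z$ and $\Omega^k=I$. Thus $y+\mathbb Cb_j\subset Z$ for every $y\in Z$ with $y_i\ne0$.

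Such points $y$ are dense in $Z$. Indeed, $Z$ has pure complex codimension one, whereas $Z\cap\{y_i=0\}$ has codimension at least two, because $f(0)=1$. Taking closures shows that $j$ is not active, a contradiction. This proves the claim.

Under each of (a), (b) and (c), the claim gives $\Omega=\omega I$. The component through $(D,\omega I)$ is $\mathcal U\times\{\omega I\}$. A real $S$ in a persistent component is therefore $\pm I$.

**Step 3: conclusion.** Suppose that $A\notin N$ satisfies A1 and that the conclusions of Theorem 2 hold at $A$. Steps 1 and 2 give $S=\pm I$, which is (i). If $k$ is odd, then $m$ is odd, and $S^m=I$ excludes $S=-I$. If $\mu$ is sub-Gaussian and $S=-I$, then all odd cumulants vanish by Theorem 2(ii), so $\mu$ is symmetric. This gives (ii).

Let $\mathcal B$ be the set of $A\in\mathbb R^G$ that satisfy A1 and at which (i) or (ii) fails. It is the projection of a Borel set of tuples $(A,B,\nu,m)$ in a Polish space, so it is Lebesgue measurable. By Theorem 2, $\mathcal B\setminus N$ meets each ray from the origin in a countable set. Integration in polar coordinates shows that $\mathcal B$ is null. □

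## S4. Proof of Theorem 4 in Section 3.3

In both parts $\varphi_\pi$ has no real zeros. By Proposition 1, it suffices to solve (3).

**Statement (i).** Choose $0<\varepsilon<1/c$, and define

$$\lambda(dx)=\|x\|^{-n-1}1_{\{\|x\|\le\varepsilon\}}\,dx,\qquad \varphi_\mu(u)=\exp\int(\cos u^\top x-1)\,\lambda(dx).$$

This law is rotation invariant and has non-Gaussian components. An infinitely divisible law whose Lévy measure is supported in the ball of radius $\varepsilon$ satisfies $\mathbb E\exp(\alpha\|e\|\log\|e\|)<\infty$ for $0<\alpha<1/\varepsilon$ (Sato, 1999, Theorem 26.1). Since $y\log(1+y)\le y\log y+1$, condition (4) holds.

Let $C$ be invertible with $\|C\|\le1$. Since $\|C^{-1}x\|\ge\|x\|/\|C\|$, a change of variables gives $C\lambda\le\theta(C)\lambda$. This applies to $A$ and $B$, because $\|C\|\le\theta(C)$ always holds. In particular, $A$ is stable.

The stationary law has Lévy measure $\Lambda=\sum_{l\ge0}A^l\lambda$, and

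$$B\Lambda\le\frac{\theta(B)}{1-\theta(A)}\,\lambda\le\lambda\le\Lambda .$$

Hence $\Lambda-B\Lambda$ is a symmetric Lévy measure. The corresponding symmetric infinitely divisible law $\nu$, with no Gaussian part, satisfies (3).

**Statement (ii).** The noise density is $p(x)=\prod_j\frac12\operatorname{sech}(\pi x_j/2)$, and $\varphi_\mu(u)=\prod_j\operatorname{sech}u_j$. Let

$$Y=\sum_{l\ge0}\sum_{j=1}^n\xi_{lj}BA^lb_j,$$

where the $\xi_{lj}$ are independent uniform signs. Then $\|Y\|_1\le\sum_l|BA^l|_1<1$, and

$$\mathbb E\exp(u^\top Y)=\prod_{l,j}\cosh(u^\top BA^lb_j)=1/\varphi_\pi(B^\top u).$$

Define $q(x)=\mathbb E\,p(x+\mathrm iY)$. It is real, because $Y$ is symmetric. For real $a$ and $|b|<\pi/2$, the identity $\cosh(a+\mathrm ib)=\cosh a\cos b+\mathrm i\sinh a\sin b$ gives $|\arg\cosh(a+\mathrm ib)|\le|b|$. Therefore

$$|\arg p(x+\mathrm iY)|\le\tfrac\pi2\|Y\|_1<\tfrac\pi2 ,$$

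and $q>0$.

Each factor of $p$ is holomorphic in the strip $|\operatorname{Im}x_j|<1$ and decays exponentially, uniformly on closed substrips. Shifting contours gives

$$\int\exp(\mathrm iu^\top x)\,q(x)\,dx=\varphi_\mu(u)\,\mathbb E\exp(u^\top Y)=\frac{\varphi_\mu(u)}{\varphi_\pi(B^\top u)} .$$

Taking $u=0$ shows that $q$ is a probability density. Since $\varphi_\pi(u)=\varphi_\mu(u)\varphi_\pi(A^\top u)$, the law $\nu=q*A\pi$ satisfies (3). □

## S5. Proof of Theorem 5 in Section 4.2

Lemma 2 bounds $m$ over all representations. Each $m$ allows finitely many roots $B$, and $B$ determines $\nu$. So there are finitely many representations.

**Sampling errors.** Least squares in a stable VAR with i.i.d. noise, nonsingular noise covariance and finite fourth moments gives $\hat M-M=O_P(T^{-1/2})$ (Lütkepohl, 2005, Section 3.2).

The vector $\tilde x_{t+h}-M^h\tilde x_t$ is independent of $\tilde x_t$. Hence the covariance of $\exp(\mathrm iu^\top\tilde x_t)$ and $\exp(\mathrm iu^\top\tilde x_{t+h})$ has modulus at most $2\|u\|\,\|M^h\|\,\mathbb E\|\tilde x_t\|$. Summing over $h$ gives $\mathbb E|\hat\varphi(u)-\varphi_\pi(u)|^2=O((1+\|u\|)/T)$, and therefore

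$$\|\hat\varphi-\varphi_\pi\|_w=O_P(T^{-1/2}).$$

We also note that if $\|C\|,\|C^{-1}\|\le K$, then $\|\psi(C^\top\cdot)\|_w\le K'\|\psi\|_w$, where $K'$ depends only on $K$ and $n$.

**Every representation is accepted.** Fix a representation $(B,\nu,m)$, and let $\beta_i$ be the eigenvalues of $B$. The derivative of $X\mapsto X^m$ at $B$ has eigenvalues $m\beta_i^{m-1}$ and $(\beta_i^m-\beta_j^m)/(\beta_i-\beta_j)$ for $i\neq j$. All are non-zero by A1.

By the inverse function theorem, there is a neighborhood $V_{B,m}$ of $B$ that, with probability tending to one, contains exactly one real $m$th root $\hat B$ of $\hat M$. Moreover, $\hat B-B=O_P(T^{-1/2})$. We choose these neighborhoods disjoint for each $m$. By (3),

$$\Delta(\hat B)\le\|\hat\varphi-\varphi_\pi\|_w+\|(\hat\varphi-\varphi_\pi)(\hat B^\top\cdot)\|_w+\|\varphi_\pi(\hat B^\top\cdot)-\varphi_\pi(B^\top\cdot)\|_w .$$

As $\varphi_\pi$ is Lipschitz, all three terms are $O_P(T^{-1/2})$. So $(\hat B,m)$ is accepted with probability tending to one.

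**Nothing else is accepted.** It suffices to find $\delta>0$ with the following deterministic property. If $\psi$ is a characteristic function and

$$\|B'^{\,m}-M\|<\delta,\qquad\|\psi-\varphi_\pi\|_w<\delta,\qquad m\|\psi-\psi(B'^\top\cdot)\varphi_{\nu'}\|_w<\delta,$$

then $B'\in V_{B,m}$ for some representation $(B,\nu,m)$.

Suppose that no such $\delta$ exists. Take counterexamples $(B_j,\nu_j,m_j,\psi_j)$ with $\delta_j\to0$. Put $R_j=\psi_j-\psi_j(B_j^\top\cdot)\varphi_{\nu_j}$, and define $\rho_j$ as in Lemma 2. Characteristic functions are bounded by one, so telescoping gives

$$\big|\psi_j(u)-\psi_j((B_j^{m_j})^\top u)\,\varphi_{\rho_j}(u)\big|\le\sum_{l<m_j}\big|R_j((B_j^l)^\top u)\big| .$$

By (S1), the right side has norm at most $K'm_j\|R_j\|_w\to0$. Since $\varphi_\pi=\varphi_\pi(M^\top\cdot)\varphi_\rho$, it follows that

$$\|\varphi_\pi(M^\top\cdot)(\varphi_\rho-\varphi_{\rho_j})\|_w\to0 .$$

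The function $\varphi_\pi(M^\top\cdot)$ is analytic and equals one at the origin, so it is non-zero almost everywhere. Along a subsequence, therefore, $\varphi_{\rho_j}\to\varphi_\rho$ almost everywhere. By dominated convergence, integrals of Schwartz functions converge, and hence $\rho_j\to\rho$ weakly.

Lemma 2 now gives a further subsequence along which $m_j=m$ and $B_j\to B$ for a representation $(B,\nu,m)$. Eventually $B_j\in V_{B,m}$, a contradiction. □
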